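# Nucleation in Attention: A Sharp Threshold for the Predictability of Copy Head Emergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention circuits often appear abruptly during training, and it is disputed whether such an event can be forecast. We answer this question for a softmax head that learns the copy task by Langevin dynamics from random initialization. Let the context length be $L$ and the amount of data $P=L^{1+\alpha+o(1)}$, with $0<\alpha<1$. We prove that the loss curve converges to a step function. The time of the step is an exponentially distributed *nucleation time* plus a deterministic *incubation time*, and we compute both with their prefactors. The two exchange dominance at $P_c\asymp(L\log L)^{3/2}$. Below $P_c$, no monitor forecasts emergence better than a blind clock, even if it sees the entire history of the weights. Above $P_c$ the loss drops just as abruptly, but a label-free statistic of the attention matrix dates the drop almost a whole training run in advance.

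## 1 Introduction

Induction heads, which support much of in-context learning, form within a short window of training [2]. Their first component is a copy head, which attends to the previous token. Experiments give two pictures of how such circuits arrive. In one, they appear at times that vary randomly from seed to seed [3]. In the other, hidden progress measures rise beforehand [5, 6] and can date the arrival in an individual run [4].

Lavie et al. [1] studied the Bayesian posterior of an attention head on the copy task. For softmax attention they found a first-order transition at $P\asymp L\log^2L$. They argued that such a transition has no precursor, and that it may therefore limit what can be monitored. A monitor, however, watches a training trajectory, and an equilibrium calculation does not say what a trajectory reveals.

In this work we solve the Langevin dynamics whose stationary law is the posterior of a positional copy head. We make no ansatz for the attention matrix and assume nothing about mixing.

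**Our main contributions are:**

- **The law of the emergence time.** The loss stays at its initial value and then drops to zero at time $T_{\rm nuc}\mathcal E+T_{\rm inc}$, where $\mathcal E$ is a standard exponential variable. Both constants are explicit (Theorem 1).
- **The exact limit of forecasting.** A simple monitor gives warning $T_{\rm inc}$ ahead, and no monitor gives useful warning earlier. For $\alpha<1/2$, the attention logits on the plateau are indistinguishable in total variation from a fresh initialization (Theorem 2).
- **A threshold for predictability.** The ratio $T_{\rm inc}/T_{\rm nuc}$ passes from $0$ to $\infty$ at $P_c\asymp(L\log L)^{3/2}$. The loss curve is the same step on both sides, so abruptness does not decide predictability.

### 1.1 Related Work

**Equilibrium transitions.** First-order Bayesian transitions have been derived for grokking [7] and for the copy head [1]. Head specialization has been analyzed with the replica method [8]. These are statements about equilibria.

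**Training dynamics of attention.** Gradient descent provably learns positional structure [9], and plateau lengths have been derived in simplified attention models [10, 11]. There the plateau ends by deterministic drift. In our regime weight decay holds the network on the plateau, and noise ends it.

**Emergence as activated escape.** Ersoy and Wiesner [12] report Arrhenius escape times in deep linear networks. The closest work is that of Dong [13], who proposes a nucleation rate law for circuits and measures a crossover from nearly deterministic to memoryless waiting times. The memoryless law there is conditional on a mixing assumption, which is stated as unproved. To our knowledge, ours is the first proof of such a law for an attention network, and the first location of the crossover.

**Metastability.** The escape rate of one row is Kramers' formula [14], and exponential exit laws at small noise are classical [15, 16]. Our noise is fixed, the dimension grows, and all $L$ rows must escape. The crossover is analogous to the dynamic spinodal of Rikvold et al. [17], which separates single-droplet from multi-droplet decay. The incubation stage has the form of a thermal explosion [18].

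## 2 A Minimal Model for the Kinetics of Copy Heads

The tokens $x^1,\dots,x^L$ are independent uniform one-hot vectors in $\mathbb R^V$, with $V\ge2$ fixed and the mean subtracted. The target at position $a\in\mathbb Z_L$ is $x^{a-1}$. The head has logits $Z\in\mathbb R^{L\times L}$ and a readout gain $w\in\mathbb R$:
$$A_{ab}=\frac{e^{Z_{ab}}}{\sum_ce^{Z_{ac}}},\qquad f^a=w\sum_bA_{ab}x^b .$$
As in [1], the attention pattern does not depend on the input, and the likelihood is replaced by its population value (the equivalent-kernel approximation). Appendix F shows that the results also hold with a full readout matrix.

The normalized population loss and the action are
$$\mathcal L=\frac1L\sum_a\|wA_{a\cdot}-e_{a-1}\|^2,\qquad \mathcal S=\frac{\|Z\|_F^2}{2g}+\frac{w^2}{2g_O}+\frac{nL}2\,\mathcal L .$$
Here $g,g_O>0$ are prior variances, and $n=(1-1/V)P/\sigma^2$ for $P$ sequences and noise variance $\sigma^2$. All parameters $\Theta=(Z,w)$ start from the prior and follow
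$$d\Theta=-\nabla\mathcal S\,dt+\sqrt2\,dB .$$

**Scaling.** We fix $g$ and $g_O$, let $L\to\infty$, and take
$$n=L^{\alpha+o(1)},\qquad 0<\alpha<1,\qquad \beta=1-\alpha,\qquad \Lambda=\log L .$$
With $\sigma^2\propto L$, as in [1], we have $n\propto P/L$. The whole range lies above the equilibrium threshold $n\asymp\Lambda^2$ of [1].

## 3 Theory of Copy Head Emergence as Nucleation

### 3.1 Reduction to Escaping Rows and a Common Gain

This subsection describes the mechanism and defines the constants. The proofs are in the appendices.

On the plateau, the softmax normalizer of every row is close to $Le^{g/2}$. At gain $v$, the logit $Z_{a,a-1}$ therefore diffuses in the potential
$$U_v(z)=\frac{z^2}{2g}-\frac{nv}{Le^{g/2}}\,e^z .$$
The barrier is at the larger root $z_v\sim\beta\Lambda$ of $gnv\,e^z=Le^{g/2}z$. It is crossed at rate
$$r(v)=\frac{\sqrt{z_v}}{2\pi g}\exp\Big(-\frac{z_v^2-2z_v}{2g}\Big).$$
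A row that crosses it *condenses* onto the previous token.

Rows interact only through the gain. Before any row has condensed, $w\approx e^{-g}$. The first condensed rows pull $w$ up to $1$, which multiplies the escape rate by a power of $L$. After that, weight decay keeps the condensed rows slightly short of saturation, and the gain rises to compensate. Each further row multiplies the rate by $e^{1/K}$, where
$$K=\frac{g^2(e^g-1)\,n}{\beta\Lambda^2}.$$
The number $k$ of condensed rows then obeys $\dot k\approx Lr(1)e^{k/K}$, which blows up in finite time. Since $K\ll L$, the loss does not register this stage until it is over. The two time scales are
$$T_{\rm nuc}=\frac1{L\,r(e^{-g})},\qquad T_{\rm inc}=\frac K{L\,r(1)},\qquad T=T_{\rm nuc}+T_{\rm inc}.$$

### 3.2 The Law of the Emergence Time

Let $\tau_*$ be the first time that $\mathcal L\le1/2$. Let $\tau_1$ be the first time that some attention weight reaches $1/\Lambda$.

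**Theorem 1 (emergence time).**

(a) *$\tau_1/T_{\rm nuc}$ converges in law to a standard exponential variable $\mathcal E$.*

(b) *For every $\varepsilon>0$, with probability tending to one,*
$$|\mathcal L(t)-1|\le\varepsilon\quad\text{for all }t\le\tau_1+T_{\rm inc}-\varepsilon T,$$
$$\mathcal L(t)\le\varepsilon\quad\text{for all }t\in[\tau_1+T_{\rm inc}+\varepsilon T,\ LT].$$

(c) *We have $\log T\sim\beta^2\Lambda^2/(2g)$ and*
$$\frac{T_{\rm inc}}{T_{\rm nuc}}\sim\frac{g^3(1-e^{-g})}{\beta^2}\,\frac{n^2}{L\Lambda^3}.$$

The critical amount of data is therefore
$$n_c=\sqrt{\frac{L\log^3L}{4g^3(1-e^{-g})}},$$
which corresponds to $P_c\asymp(L\log L)^{3/2}$.

| Regime | Limit law of $\tau_*/T$ | Limit of $T_{\rm inc}/T$ |
|---|---|---|
| $n/n_c\to0$ | $\mathcal E$ | $0$ |
| $n/n_c\to\varkappa\in(0,\infty)$ | $(\mathcal E+\varkappa^2)/(1+\varkappa^2)$ | $\varkappa^2/(1+\varkappa^2)$ |
| $n/n_c\to\infty$ | $1$ | $1$ |

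### 3.3 What a Monitor Can Forecast

An *alarm* is any stopping time of the training process. It may use all past weights, gradients and noise, independent randomness, full knowledge of the task, and unlimited computation.

Let $N(t)$ be the largest number of attention weights that have been at least $1/\Lambda$ simultaneously, up to time $t$. We write $o_P(T)$ for a quantity whose ratio to $T$ tends to zero in probability.

**Theorem 2 (forecasting).**

(a) *Warning $T_{\rm inc}$ ahead is possible. Uniformly over $t\in[\tau_1,\tau_*]$,*
$$\tau_*-t=T_{\rm inc}\,e^{-N(t)/K}+o_P(T).$$

(b) *Earlier warning is not. Suppose $n=O(n_c)$ and fix $0<x<y$. Uniformly over alarms $\tau_A$,*
$$\mathbb P\big(xT_{\rm nuc}\le\tau_*-\tau_A-T_{\rm inc}\le yT_{\rm nuc}\big)\le e^{-x}-e^{-y}+o(1).$$
*The blind alarm $\tau_A=0$ attains this bound.*

(c) *Suppose $\alpha<1/2$, fix $x>0$, and put $t=xT$. Conditioned on $\tau_*>t$, the law of $Z(t)$ is within $o(1)$ in total variation of the law of $Z(0)$.*

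When $n\ll n_c$, the incubation time is negligible. Part (b) then rules out every progress measure whose lead time is a fixed fraction of training. When $n\gg n_c$, part (a) supplies a progress measure that covers almost the entire run.

## 4 Discussion

The copy head emerges through one rare event, followed by an accelerating sequence of order $K$ further events. If the first event takes most of the time, emergence is memoryless. If the sequence takes most of the time, the law of large numbers makes emergence predictable.

**Implications for monitoring.** The unpredictability suggested in [1] holds in a strong form below $P_c$ and fails above it, for the same head and the same shape of loss curve. Random [3] and forecastable [4] emergence can thus be two regimes of one mechanism. Theorem 1(c) also separates equilibrium from training. At fixed $g$, Langevin training takes superpolynomial time throughout our range, although [1] predicts that the posterior copies from $P\asymp L\log^2L$ on.

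**Limitations and Outlook.** The theorems concern one head with positional logits, the population likelihood, and isotropic noise. They do not cover content-dependent logits, minibatch noise or Adam. They are asymptotic, with quasi-polynomial time scales, and we make no quantitative claim at the size $L=25$ simulated in [1]. The window $n=L^{o(1)}$ and the full two-layer induction circuit are not treated here.

# Appendix

## A Notation and the Stopping Time

Constants $c,C$ do not depend on $L$. The symbol $\tilde O$ hides a factor $L^{o(1)}$, and "w.h.p." means with probability tending to one. For an Itô process $Y$, we write $\operatorname{dr}Y$ for its drift and $\operatorname{qv}Y$ for its rate of quadratic variation. Put
$$m=e^g,\qquad \bar S=Le^{g/2},\qquad h=e^{\Lambda^{5/4}},\qquad T^\dagger=LT .$$
Since $z_v\sim\beta\Lambda$, both $\log T$ and $\log T^\dagger$ are asymptotic to $\beta^2\Lambda^2/(2g)$.

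In row $a$, call $z_a=Z_{a,a-1}$ the *correct* logit and the others *wrong*. With $b$ ranging over wrong entries, define
$$S_a=\sum_be^{Z_{ab}},\qquad \rho_{ab}=e^{Z_{ab}}/S_a,\qquad q_a=\sum_b\rho_{ab}^2,\qquad \xi_a=z_a-\log S_a,$$
$$p_a=A_{a,a-1},\qquad s_a=1-p_a,\qquad u_a=wp_a,\qquad y_a=1/p_a=1+e^{-\xi_a},$$
$$F_a=nu_as_a(1-u_a),\qquad R_{ab}=nw^2s_a^2\rho_{ab}^2,\qquad R_a=\sum_bR_{ab}.$$
The loss of row $a$ is $(1-u_a)^2+w^2s_a^2q_a$. Differentiating the action gives
$$\begin{aligned}
\operatorname{dr}z_a&=-z_a/g+F_a+p_aR_a,\\
\operatorname{dr}Z_{ab}&=-Z_{ab}/g+\rho_{ab}(s_aR_a-F_a)-R_{ab},\\
\operatorname{dr}w&=-w/g_O+n\textstyle\sum_a\big[p_a(1-u_a)-ws_a^2q_a\big].
\end{aligned}\tag{1}$$
The *force* on a logit is its drift without the weight decay term. Let $X_{ab}$ solve $dX=-X\,dt/g+\sqrt2\,dB_{ab}$ with $X_{ab}(0)=Z_{ab}(0)$. These are independent stationary Ornstein–Uhlenbeck processes. The difference $D=Z-X$ satisfies $\dot D=-D/g+\text{force}$.

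### A.1 A drift lemma

**Lemma 1.** *Let $Y$ be an Itô process apart from finitely many jumps. Let $\gamma>0$ be deterministic, and suppose the martingale part $M$ of $Y$ has total quadratic variation at most $\gamma^2e^{\Lambda^3}$. With probability at least $1-e^{-\Lambda^3}$, the following holds for all $s<t$, all $y_0$ and all $\kappa>0$. Suppose that*

- *$\operatorname{dr}Y\le-\kappa$ and $\operatorname{qv}Y\le\gamma|\operatorname{dr}Y|$ at all times in $[s,t]$ at which $Y>y_0$;*
- *$Y_s\le y_0+\kappa(t-s)/2$.*

*Then $Y_t\le y_0+J+\gamma\Lambda^4$, where $J$ is the sum of the upward jumps in $(s,t]$.*

*Proof.* For a Brownian motion, $\mathbb P(\sup_t(B_t-t/2)>x)=e^{-x}$. A union bound over unit intervals gives $B_t-B_s\le(t-s)/2+\Lambda^4$ for all $s<t\le e^{\Lambda^3}$, with the stated probability. By time change,
$$M_t-M_s\le\frac1{2\gamma}\int_s^t\operatorname{qv}Y+\gamma\Lambda^4 .$$
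Apply this from the last time in $[s,t]$ at which $Y\le y_0$, or from $s$ if there is none. The martingale cancels at most half of the drift. ∎

We use Lemma 1 for polynomially many pairs $(Y,\gamma)$. In each, $\gamma\ge L^{-C}$, the process is stopped by time $T^\dagger$, and $\operatorname{qv}Y\le L^C$. So w.h.p. all applications hold together. On a window of length $h/4$, the second hypothesis is automatic if $\kappa\ge L^{-C}$ and $Y_s-y_0\le L^C$.

### A.2 The noise

Call an entry *hot* at time $t$ if $|X_{ab}|>\Lambda^{3/4}$ somewhere in $[t-h,t]\cap[0,\infty)$. Otherwise call it *cold*.

**Lemma 2.** *W.h.p., for all $t\le T^\dagger$:*

- **(G1)** *$|X_{ab}|\le(\beta+o(1))\Lambda$ for every entry.*
- **(G2)** *At most $\Lambda$ entries are hot, and none is hot if $t\le h$.*
- **(G3)** *For $j=1,2$, the average of $\exp(j\min\{X_{ab},\Lambda^{3/4}\})$ is $e^{j^2g/2}+O(\Lambda^{-3})$, both over each row and over the $L$ correct entries.*

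*Proof.* The Borell–TIS inequality gives $\mathbb P(\sup_{[0,1]}|X|>x)\le Ce^{-(x-C)^2/2g}$. A union bound gives (G1).

In an interval of length $2h$, a given entry exceeds $\Lambda^{3/4}$ in absolute value with probability at most $e^{-c\Lambda^{3/2}}$. So $\Lambda$ or more entries do so with probability at most $e^{-c'\Lambda^{5/2}}$, which is $o(1/T^\dagger)$. This gives (G2).

The summands in (G3) are $\tilde O(1)$. Apply Hoeffding's inequality on a time grid of mesh $1/L$. W.h.p. no entry moves by more than $L^{-1/4}$ between neighboring grid points. ∎

### A.3 Condensation

Put $\theta_0=0$. For $k\ge1$, let $\theta_k>0$ be the unique solution of
$$n\theta_k(m-1+m\theta_k)=\frac kg(\Lambda-\log\theta_k),\tag2$$
and set $w_k=1+\theta_k$. Then $\theta_k$ increases, $\theta_k/k$ decreases, and $\theta_k\asymp\min\{k\Lambda/n,\sqrt{k\Lambda/n}\}$. Hence
$$nw_k^2\le C(n+k\Lambda),\qquad \frac k{Lw_k}\le C\sqrt{n/L},\qquad \frac{w_{k'}}{w_k}=1+o(1)\ \text{ if }|k'-k|\le\Lambda.\tag3$$

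All rows start *dormant*. While $k$ rows are condensed, a dormant row becomes *condensed*, permanently, when
$$z_a\ge\ell_k:=\log(\bar S\Lambda^{-3}/w_k).$$
Ties are processed one at a time. Every $\ell_k$ lies in $[\Lambda/2,\Lambda]$. Let $\mathcal C$ be the set of condensed rows, $k=k(t)$ its size, and $\hat w=w_{k(t)}$. Let $\tau_0$ be the first condensation time.

Consider the following conditions.

- **(B1)** $\hat w/(2m)<w<\Lambda^{2/3}\hat w$.
- **(B2)** $\Lambda^{-4}<\hat wp_a<\Lambda$ for all $a\in\mathcal C$.
- **(B3)** $S_a>L/2$ for all rows. Also $Z_{ab}<X_{ab}+1$ and $\hat we^{Z_{ab}}<Ln^{-1/4}$ for all wrong entries.

They hold w.h.p. at time $1$. Indeed, on $[0,1]$ every entry is cold. While $|w|\le\Lambda$ and $\max|D_{ab}|\le1$, every force is $\tilde O(n/L)$, and so is every $D_{ab}$. By (G3),
$$\operatorname{dr}w=n\big[1-mw+O((1+|w|)\Lambda^{-2})\big].$$
Lemma 1 gives $|w|<\Lambda$ on $[0,1]$ and $w(1)=1/m+O(\Lambda^{-2})$. In particular, $\mathcal L=1+o(1)$ on $[0,1]$.

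Let $\zeta$ be the first time $t\ge1$ at which one of (G1)–(G3) or (B1)–(B3) fails, capped at $T^\dagger$. In Appendices B and C all processes are stopped at $\zeta$, and all statements hold w.h.p. for all $t\in[1,\zeta]$. We will recover (B1)–(B3) with room to spare, which forces $\zeta=T^\dagger$.

## B Deriving the Reduced Equations

**Proposition 3.**

(a) *For a dormant row,*
$$\operatorname{dr}z_a=-z_a/g+(1+O(\Lambda^{-2}))\,\frac{nw}{\bar S}e^{z_a}.$$

(b) *No row condenses before time $h$, and at most $\Lambda$ rows condense in $[t-h/4,t]$. A dormant row whose correct entry is cold has $|D_{a,a-1}|=\tilde O(\sqrt{n/L})$.*

(c) *For a condensed row, $\Lambda/3\le\Lambda+\xi_a\le8\Lambda$, $\operatorname{qv}\xi_a\le4$, and*
$$\operatorname{dr}\xi_a=nu_as_a(1-u_a)-(\Lambda+\xi_a)/g+O(\Lambda^{3/4}).$$

(d) *For some $m_t=m+O(\Lambda^{-2})$,*
$$\operatorname{dr}w=n\Big[1-m_tw+\sum_{a\in\mathcal C}p_a(1-u_a)\Big].$$

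(e) *(B3) holds with room to spare.*

*Proof.* We drop the row index when convenient.

**Step 1: a priori bounds.** By (G1)–(G3) and (B3), $S\asymp L$. Every wrong entry has $\rho_b=\tilde O(1/n)$, and cold ones have $\rho_b=\tilde O(1/L)$. Dormant rows have $p\le C\Lambda^{-3}/\hat w$. By (3), $nw^2=\tilde O(L)$.

Treating the at most $\Lambda$ hot entries separately, we get
$$|F|=\tilde O(n),\qquad q=\tilde O(L^{-1}+n^{-2}),\qquad R=\tilde O\big(\min\{\sqrt n,\hat w^2/n\}+n\hat w^2/L\big).\tag4$$
The bound $\sqrt n$ comes from the last condition in (B3). Since $p\le\Lambda/\hat w$,
$$pR=\tilde O(n^{-1/4}+\sqrt{n/L}).$$

The force on any logit is $o(1)$ when that logit is negative. The force on a correct logit is $o(1)$ when $z\ge5\Lambda$, because then $s\le L^{-3}$. The equation for $D$ therefore gives $|Z_{ab}|\le7\Lambda$ for all entries.

**Step 2: the normalizers.** A cold wrong entry has felt a force $\tilde O(n/L)$ throughout its window, so $|D_{ab}|=\tilde O(n/L)$. With (G3), this yields
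$$S_a=\bar S(1+O(\Lambda^{-3}))\ \text{ for all rows},\qquad Lq_a=m+O(\Lambda^{-3})\ \text{ for rows with no hot entry}.$$
By (3), (4) and the bounds on $p_a$, it follows that
$$\sum_as_a^2q_a=m+O(\Lambda^{-3}).\tag5$$
The force on a dormant correct logit is $nwp\,[s(1-u)+R/(nw)]$, with $u=O(\Lambda^{-7/3})$ and $p=se^z/S$. This proves (a).

**Step 3: no row lingers at the barrier.** While $k$ is constant, put $z^\circ=\log(\bar S/(n\hat w\Lambda))$ and $I=[z^\circ,z^\circ+3\log\Lambda]$. By (a) and (B1), the drift of a dormant logit is:

- nonpositive on $[1,z^\circ]$;
- at least $-2\Lambda/g$ on $I$;
- nonnegative above $I$.

Define $\phi$ by $\phi(z^\circ)=\phi'(z^\circ)=0$ and $\phi''=1+(2\Lambda/g)\phi'\mathbf 1_I$. On $[1,\Lambda]$ we have $\operatorname{dr}\phi(z)\ge1$ and $0\le\phi\le h_0:=e^{C\Lambda\log\Lambda}$.

So, from any stopping time, the conditional expected wait until $z\le1$, or $k$ changes, or $\zeta$ occurs, is at most $h_0$. By iterating Markov's inequality, the wait exceeds $2h_0\lceil\Lambda^4\rceil$ with probability at most $2^{-\Lambda^4}$. Take a union bound over rows and integer starting times. Since $k$ changes at most $L$ times and $Lh_0\Lambda^4\ll h$, a row that stays dormant for time $h/4$ visits $\{z\le1\}$ during that time.

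Now suppose the correct entry of a row is cold at time $t$, and the row is dormant until $t-h/4$. At a visit in $[t-h/2,t-h/4]$ we have $D\le1+\Lambda^{3/4}$. While $D\le2+\Lambda^{3/4}$, the logit is below every $\ell_k$ and its force is $\tilde O(n\hat w/L)=\tilde O(\sqrt{n/L})$. So $D$ decays to that size and the row stays dormant until $t$. For $t\le h$, use $D(0)=0$ in place of the visit.

Thus only rows with a hot correct entry can condense in $[t-h/4,t]$. This proves (b).

**Step 4: condensed rows and the gain.** Itô's formula gives
$$\operatorname{dr}\log S=-\frac1g\sum_b\rho_bZ_b+q(sR-F)-\sum_b\rho_bR_b+1-q .$$
By Steps 1 and 2, this is $O(\Lambda^{3/4})$. Also $z=\xi+\Lambda+O(1)$ and $\operatorname{qv}\xi=2+2q$. The lower bound on $\Lambda+\xi$ follows from (B2) and (3). This proves (c).

By (b) and (G3), the dormant rows with a cold correct entry contribute $1+O(\Lambda^{-3})+\tilde O(k/L)$ to $\sum_ap_a$. The other dormant rows contribute $O(\Lambda^{-2})$. Now (1), (3), (5) and (B1) give (d).

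**Step 5: recovering (B3).** Step 2 improves the bound on $S_a$.

For a wrong entry, put $Y=D_{ab}+\rho_{ab}z_a$. The terms in $F$ cancel:
$$\operatorname{dr}Y=-Y/g+\rho_bR-R_b+z\operatorname{dr}\rho_b .$$
Every wrong logit has drift $\tilde O(\sqrt n)$, so $|\operatorname{dr}\rho_b|=\rho_b\tilde O(\sqrt n)$. Hence $\operatorname{dr}Y\le-Y/g+\tilde O(n^{-1/2})$ and $\operatorname{qv}Y=\tilde O(n^{-2})$. Lemma 1, started at time $1$, gives $D_{ab}\le1/2+o(1)$.

If $\hat w\le\sqrt n$, then $\hat we^{Z_{ab}}=\tilde O(Ln^{-1/2})$ by (G1). If $\hat w>\sqrt n$, then $s=1-o(1)$. In that case $\hat we^{Z_{ab}}\ge Ln^{-1/3}$ implies $R_{ab}\ge cn^{1/3}$, while the rest of the drift is $\tilde O(1)$. By (b) and (3), $\hat w$ is constant up to a factor $1+o(1)$ on $[t-1,t]$. Lemma 1 gives $\hat we^{Z_{ab}}\le2Ln^{-1/3}$. ∎

From now on we use Proposition 3(b) and (3) without comment to treat $\hat w$ as constant, up to a factor $1+o(1)$, on $[t-h/4,t]$.

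## C The Gain as a Function of the Number of Condensed Rows

### C.1 Individual rows

**Lemma 4.** *Let $a$ be a condensed row.*

(a) *We have $\hat wp_a\ge\Lambda^{-3}/2$. From one time unit after its condensation, $\hat wp_a\ge\Lambda^{-2/3}/5$.*

(b) *If $w\ge\underline w\ge1+\Lambda^{-C}$ on $[t-h/4,t]$, then $y_a(t)-1\ge(\underline w-1)/3$. In particular, $\hat wp_a\le9m$ at all times.*

*Proof.* (a) The row condenses with $\hat wp=(1+o(1))\Lambda^{-3}$. When $\hat wp\le\Lambda^{-2/3}/4$, we have $c\Lambda^{-4}\le u\le1/3$, so $\operatorname{dr}\xi\ge cn\Lambda^{-4}$. Apply Lemma 1 to $-\xi$, from the later of $t-1$ and the condensation time.

(b) When $y\le1+(\underline w-1)/2$, we have $u-1\ge\Lambda^{-C'}$. Then
$$\operatorname{dr}\log p\le s\operatorname{dr}\xi\le-ns^2\Lambda^{-C'},\qquad \operatorname{qv}\log p\le4s^2,\qquad s\ge L^{-7}.$$
Apply Lemma 1 with $\gamma=4\Lambda^{C'}/n$. A row that condenses inside the window starts with $y>\underline w$.

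The last claim is trivial if $\hat w\le6m$. Otherwise take $\underline w=\hat w/(3m)$. ∎

Lemma 4 recovers (B2).

### C.2 A family of Lyapunov functions

The gain and the variables $y_a$ attract one another, as in a consensus dynamics. For such systems it is standard to build Lyapunov functions from monotone test functions.

Let $\omega$ be nondecreasing and locally Lipschitz. Choose $G$ and $G_0$ with
$$G'(y)=\frac{y\,\omega(y)}{(y-1)^2},\qquad G_0'(w)=w\,\omega(w),$$
and put $\mathcal D=\sum_{a\in\mathcal C}G(y_a)+G_0(w)$. Then
$$\partial_\xi G=-\omega(y)/s,\qquad \partial_\xi^2G=y\omega'(y)-p\,\omega(y)/s,\qquad 1-u=p(y-w).$$
Proposition 3(c,d) gives
$$\begin{aligned}
\operatorname{dr}\mathcal D={}&-n\sum_{a\in\mathcal C}wp_a^2\,(y_a-w)\big(\omega(y_a)-\omega(w)\big)\;-\;nw(m_tw-1)\,\omega(w)\\
&+\sum_{a\in\mathcal C}\Big[(1+o(1))\frac{\omega(y_a)}{s_a}\,\frac{\Lambda+\xi_a}g+O\big(y_a\omega'(y_a)\big)\Big]+G_0''(w).
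\end{aligned}\tag6$$
Each summand of the first term, taken with its minus sign, is nonpositive. Different rows are driven by independent noises, so
$$\operatorname{qv}\mathcal D\le4\sum_{a\in\mathcal C}\omega(y_a)^2/s_a^2+2w^2\omega(w)^2.$$

### C.3 Few condensed rows

Put $k_1=\lfloor n\Lambda^{-10}\rfloor$.

**Lemma 5.** *If $k(t)=0$, then $w=1/m+O(\Lambda^{-2})$. If $1\le k(t)\le k_1$, then $1/m-o(1)\le w\le2\Lambda^{3/5}$. In the latter range, moreover,*
$$w\ge1/m+c\Lambda^{-2/3}\ \text{ if }t\ge\tau_0+2,\qquad w\ge1-C\Lambda^{-2}\ \text{ if }k(t)\ge\Lambda^3 .$$

*Proof.* Here $\hat w=1+o(1)$. The case $k=0$ follows from Proposition 3(d) and Lemma 1.

Suppose $\sum_{\mathcal C}p_a\ge\Pi\ge0$ on $[t-1,t]$. When $w\le1$,
$$\operatorname{dr}w\ge n\big[1-m_tw+(1-w)\Pi\big].$$
Lemma 1 gives $w(t)\ge(1+\Pi)/(m+\Pi)-C\Lambda^{-2}$. The three lower bounds follow with $\Pi=0$, $\Pi=c\Lambda^{-2/3}$ and $\Pi=c\Lambda^{7/3}$. These values are justified by Lemma 4(a) and Proposition 3(b).

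For the upper bound, take $\omega(y)=\min\{1,(y-2)^+\}$ and $G(2)=G_0(2)=0$. Put $j=k(t)$, and work on $[t-h/4,t]$. The second line of (6) is at most $Cj\Lambda\le Cn\Lambda^{-9}$.

Suppose $\mathcal D>1+jG(3)/10$. Then $\omega\ge c$ at $w$ or at some $y_a$.

- If $\omega(w)\ge c/2$, the second term of (6) is at most $-c'n$.
- Otherwise some row has $y_a-w\ge\omega(y_a)-\omega(w)\ge c/2$. By (B2), that row contributes at most $-c'n\Lambda^{-8}$.

In both cases $\operatorname{dr}\mathcal D\le-c''n\Lambda^{-8}$, while $\operatorname{qv}\mathcal D\le C(j+\Lambda^2)$. At most $\Lambda$ rows join during the window, and each adds $O(\log\Lambda)$ to $\mathcal D$. Lemma 1 gives
$$\mathcal D(t)\le jG(3)/5+C\Lambda\log\Lambda .$$
So at most $k/5+C\Lambda\log\Lambda$ condensed rows have $y_a\ge3$.

If $w\ge6$, the other condensed rows have $u(1-u)\le-2$, and every row has $u(1-u)\le1/4$. Hence $\sum_{\mathcal C}p_a(1-u_a)\le C\Lambda\log\Lambda/w$. Thus $\operatorname{dr}w\le-n$ whenever $w\ge\Lambda^{3/5}$, and Lemma 1 finishes the proof. ∎

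### C.4 Many condensed rows

**Lemma 6.** *If $k(t)\ge k_1$, then*
$$w-1=(1+o(1))\theta_k,\qquad \sum_{a\in\mathcal C}(1-u_a)^2=o(k).$$

*Proof.* **Step 1: no row is stuck at $p=1$.** We claim that, for $k\ge k_1/3$,
$$w-1\ \text{ and all }\ y_a-1\ \ (a\in\mathcal C)\ \text{ lie in }\ [\Lambda^{-C}\theta_k,\ \Lambda^C\theta_k].\tag7$$
In this range $\hat w\le\Lambda^{10}\theta_k$, so the upper bounds follow from (B1) and (B2). When $\hat w$ exceeds a large constant, the lower bounds follow from (B1) and Lemma 4(b).

For the remaining case, suppose $k(t)\ge k_1/4$ and $\hat w(t)\le\Lambda$. Put
$$\Gamma=n\Lambda^4,\qquad \phi(\xi)=\int_0^\xi\min\{1+e^x,\Gamma\}\,dx,\qquad \Xi=\sum_{a\in\mathcal C}\phi(\xi_a)-\frac{w^2}2 .$$
Since $0\le\phi''\le\phi'$, Proposition 3 gives
$$\operatorname{dr}\Xi\le\sum_{a\in\mathcal C}\Big[(s_a\phi'(\xi_a)-1)\,nu_a(1-u_a)-c\Lambda\phi'(\xi_a)\Big]+2mnw^2 .$$
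Recall that $1/s=1+e^\xi$. So the first summand vanishes unless $\phi'=\Gamma$, and then it is at most $nw^2=o(\Gamma)$.

If $\Xi>\Lambda\Gamma$, then $\sum\phi'\ge\Gamma/7$, because $\phi\le7\Lambda\phi'$. In that case
$$\operatorname{dr}\Xi\le-c'\Lambda\sum\phi',\qquad \operatorname{qv}\Xi\le\Gamma\,|\operatorname{dr}\Xi|.$$
New rows have $\xi<0$, so all jumps are downward. Lemma 1 gives $\sum\phi(\xi_a)\le2n\Lambda^8$.

Every term of this sum is at least $-C\log\Lambda$. So at least half of the condensed rows have $\phi(\xi_a)\le\Lambda^{19}$, and hence $y_a-1\ge\Lambda^{-20}$. They also have $p_a\ge\Lambda^{-5}$. When $w\le1+\Lambda^{-40}$, it follows that
$$\sum_{\mathcal C}p_a(1-u_a)=\sum_{\mathcal C}p_a^2(y_a-w)\ge k\Lambda^{-30}/4-k\Lambda^{-40},$$
so $\operatorname{dr}w\ge n$. Lemma 1 gives $w\ge1+\Lambda^{-41}$ once $k\ge k_1/4+\Lambda$. Lemma 4(b) then proves (7).

**Step 2: most rows are near equilibrium.** Suppose $j=k(t)\ge k_1/2$, put $\theta=\theta_j$, and work on $[t-h/4,t]$. Set
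$$\lambda=\frac{y-1}\theta,\qquad \psi(\lambda)=\lambda+\frac1\lambda-2,\qquad \omega(y)=\frac{(y-1)^2-\theta^2}{\theta y}.$$
This $\omega$ increases for $y\ge1$, and $\omega(y)/s=\lambda-1/\lambda$. We may therefore take $G=\psi(\lambda)$. Normalize $G_0(w_j)=0$.

On the range (7), we have $|\omega|\le\Lambda^C$ and $\Lambda^{-C}\le\theta\omega'\le\Lambda^C$. Also $n\hat w^2/k\le\Lambda^C$ by (3). In particular $G_0$ and $G_0''$ are $o(j)$.

Divide the second term of (6) equally among the $k$ rows. The function $v\mapsto nv(m_tv-1)\omega(v)/k$ has Lipschitz constant at most $\Lambda^C/\theta$ on the range (7). The first term of (6) supplies at most $-n\Lambda^{-C}(y_a-w)^2/\theta^2$ for row $a$. So we may replace $w$ by $y_a$ in the share of row $a$, at a cost of at most $\Lambda^{C'}/n$.

Put $\Lambda'=(\Lambda-\log\theta)/g\asymp\Lambda$. By (2), the share becomes
$$-(1+o(1))\,\Lambda'\Big(\lambda-\frac1\lambda\Big)\lambda\cdot\frac{m-1+m\theta\lambda}{m-1+m\theta}.$$
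The last fraction lies on the same side of $1$ as $\lambda$, so deleting it gives an upper bound.

By (7), $(\Lambda+\xi_a)/g=(1+o(1))\Lambda'$. Also $y\omega'(y)=O(\psi+2)$. Use $(\lambda-1/\lambda)(\lambda-1)=(1+\lambda)\psi$ and $|\lambda-1/\lambda|\le\psi+2$. The total contribution of a row is then at most
$$-\Lambda'(1+\lambda)\big[\psi-o(1)(\psi+2)\big]\le-\Lambda'\big[\psi/2-o(1)\big].$$

Fix $\eta>0$. When $\mathcal D>\eta j$, we obtain $\operatorname{dr}\mathcal D\le-c\eta\Lambda j$. By (7), $\operatorname{qv}\mathcal D\le\Lambda^Cj$, and the jumps total at most $\Lambda^C$. Lemma 1 gives $\mathcal D(t)\le2\eta j$. Hence $\sum_{\mathcal C}\psi(\lambda_a)=o(k)$. Since $(\lambda-1)^2\le\psi(\psi+2)$,
$$\sum_{a\in\mathcal C}|\lambda_a-1|=o(k).\tag8$$

**Step 3: the gain follows the rows.** By (8) and Lemma 4(b),
$$\sum_{\mathcal C}p_a^2|y_a-\hat w|=o(k\theta_k/\hat w^2),\qquad \sum_{\mathcal C}p_a^2\ge ck/\hat w^2 .$$
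Suppose $|w-\hat w|\ge\eta\theta_k$. Then $\sum_{\mathcal C}p_a^2(y_a-w)$ has the sign of $\hat w-w$, and its size is at least $n\hat w\Lambda^{-C}$. It dominates $1-m_tw$ in Proposition 3(d). Lemma 1 on $[t-1,t]$ gives $|w-\hat w|\le2\eta\theta_k$.

Finally, $|1-u_a|=p_a|y_a-w|$ is bounded, and it is at most $C|\lambda_a-1|+o(1)$. So (8) gives the second claim. ∎

Lemmas 5 and 6 recover (B1). By Proposition 3(b) and (3), a jump of $k$ at time $\zeta$ changes $\hat w$ only by a factor $1+o(1)$. So (B1)–(B3) still hold strictly at $\zeta$, and **w.h.p. $\zeta=T^\dagger$.**

We can now read off the loss. The terms $w^2s_a^2q_a$ sum to $\tilde O(L/n)$ by (5). Dormant rows have $u_a=o(1)$. Condensed rows contribute $\tilde O(k_1)$ in total if $k\le k_1$, and $o(k)$ otherwise. Thus, w.h.p.,
$$\mathcal L(t)=1-k(t)/L+o(1)\quad\text{uniformly on }[0,T^\dagger].\tag9$$

## D Escape of a Single Row

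Throughout this appendix, $v$ lies in a fixed compact subset of $(0,\infty)$.

**Lemma 7.** *Let $dz=-U_v'(z)\,dt+\sqrt2\,dB$ with $|z(0)|\le2\Lambda^{3/4}$. Let $\tau$ be the hitting time of a level $\ell\in[\ell_0-1,\ell_0]$. There is $\mu=(1+o(1))/r(v)$ such that*
$$\sup_t\big|\mathbb P(\tau>t)-e^{-t/\mu}\big|\le e^{-c\Lambda^{3/2}}.$$
*Moreover,*
$$\frac{r(v)}{r(1)}=(1+o(1))\exp\Big(\frac{z_1\log v}g-\frac{\log^2v}{2g}\Big).\tag{10}$$

*Proof.* The mean hitting time from $z$ is
$$E(z)=\int_z^\ell\int_{-\infty}^ye^{U_v(y)-U_v(x)}\,dx\,dy .$$
Put $\mu=E(0)$. The well is at $o(1)$ and has curvature $1/g+o(1)$. The barrier has height $(z_v^2-2z_v)/(2g)$ and curvature $-(z_v-1)/g$, and the third derivative there is $O(z_v)$. Laplace's method gives $\mu\,r(v)\to1$.

Put $\varphi=E/\mu$. It lies in $[0,1]$ on $[0,\ell]$, and is at most $1+C|z|/\mu$ for $z<0$. It equals $1+O(e^{-c\Lambda^2})$ for $|z|\le4\Lambda^{3/4}$.

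Let $X$ be the Ornstein–Uhlenbeck process with the same start and noise, so that $z\ge X$. For each $t$, we have $|X|\le3\Lambda^{3/4}$ on $[t-h,t]\cap[0,\infty)$, except with probability $e^{-c\Lambda^{3/2}}$. Step 3 of Proposition 3, applied to this one window, then gives $z_t=X_t+o(1)$ on $\{\tau>t\}$, with a smaller failure probability. Therefore
$$\Phi(t):=\mathbb E[\varphi(z_t);\tau>t]=\mathbb P(\tau>t)+O(e^{-c\Lambda^{3/2}}).$$
Dynkin's formula gives $\Phi'(t)=-\mathbb P(\tau>t)/\mu$. Solving this linear equation proves the first claim.

The derivative of the barrier height with respect to $\log v$ is $-z_v/g$, and $z_v=z_1-\log v+o(1)$. Integration gives (10). ∎

**Comparison.** At a stopping time in $[1,\zeta]$, all but $\Lambda$ dormant rows have $|z_a|\le2\Lambda^{3/4}$, by Proposition 3(b). From these values start copies $z^v_a$ of the diffusion in Lemma 7, driven by $B_{a,a-1}$. They are conditionally independent. Proposition 3(a) and one-dimensional comparison give two facts.

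- While $w\ge v+C\Lambda^{-2}$, a row has condensed by the time its copy reaches $\ell_0$.
- While $w\le v-C\Lambda^{-2}$ and $\hat w\le2$, a row cannot condense before its copy reaches $\ell_0-1$.

Suppose that $k=o(L)$ at the stopping time, and let $\Lambda^2\le j=o(L)$. By Lemma 7 and the Chernoff bound, the time needed for $j$ further condensations is
$$\le\frac{(1+\varepsilon)j}{Lr(v)}\ \text{ in the first case},\qquad \ge\frac{(1-\varepsilon)j}{Lr(v)}\ \text{ in the second}.\tag{11}$$
On $\{\zeta=T^\dagger\}$, and for intervals ending before $T^\dagger$, this fails with probability at most $e^{-c_\varepsilon j}$.

## E Proofs of the Theorems

### E.1 Proof of Theorem 1

**Part (c).** The estimate of $\log T$ was noted in Appendix A. By (10) and $e^{z_1}=z_1\bar S/(gn)$,
$$\frac{r(1/m)}{r(1)}\sim e^{-z_1-g/2}\sim\frac{gn}{\beta\Lambda Lm}.$$
Multiplying by $K$ gives the stated ratio.

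**Part (a).** On $[1,\tau_0]$, Lemma 5 gives $w=1/m+O(\Lambda^{-2})$. At time $1$ every row has $|z_a|\le2\Lambda^{3/4}$. Compare from both sides with $v=1/m\pm C\Lambda^{-2}$. By (10), both rates are asymptotic to $r(1/m)$. Lemma 7 gives
$$\mathbb P(\tau_0>1+xT_{\rm nuc})=\Big(1-\frac{x+o(1)}L\Big)^L+o(1)\to e^{-x}.\tag{12}$$
Wrong entries and dormant rows have attention weights $O(\Lambda^{-3})$. So Lemma 4(a) gives $\tau_0\le\tau_1\le\tau_0+1$.

**Part (b).** We follow $k$ through five stages.

1. *From $1$ to $\Lambda^3$.* After time $\tau_0+2$, we have $w\ge1/m+c\Lambda^{-2/3}$. By (10), the rate is then at least $e^{c'\Lambda^{1/3}}r(1/m)$. By (11), this stage takes time $o(T_{\rm nuc})$.

2. *From $\Lambda^3$ to $k_1$.* Here $w\ge1-C\Lambda^{-2}$ and $k_1=o(K)$. This stage takes time $o(T_{\rm inc})$.

3. *From $k_1$ to $xK$, for fixed $x$.* Lemma 6 and (2) give
$$w-1=(1+o(1))\frac{gk}{\beta\Lambda K},\qquad\text{so}\qquad r(w)=r(1)\,e^{k/K+o(1)} .$$
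Apply both bounds in (11) to blocks of $\eta K$ rows, and let $\eta\to0$. The Riemann sums converge to $\int_0^xe^{-x'}dx'$. So $k$ reaches $xK$ at time
$$\tau_0+(1-e^{-x})\,T_{\rm inc}+o_P(T).\tag{13}$$

4. *From $xK$ to the first $k_2$ with $\theta_{k_2}\ge2m^2$.* We have $k_2=O(K\Lambda)$, and $\theta_k\ge ck/(K\Lambda)$ in this range. By (10) and (11), the block from $iK$ to $(i+1)K$ takes time at most $Ce^{-c'i}T_{\rm inc}$. The $O(\Lambda)$ blocks take time at most $Ce^{-c'x}T_{\rm inc}$ in total.

5. *From $k_2$ to $L-o(L)$.* Now $w\ge m^2+1$. Within time $\Lambda/r(m^2)$, all but $o(L)$ of the copies with $v=m^2$ reach $\ell_0$. By (10), this time is $L^{-2\beta+o(1)}/r(1)$. Since $T_{\rm inc}=L^{-\beta+o(1)}/r(1)$, it is $o(T_{\rm inc})$.

W.h.p. all stages end before $T^\dagger$. Take $x$ large in terms of $\varepsilon$. Then, w.h.p., $k\le xK=o(L)$ until time $\tau_0+T_{\rm inc}-\varepsilon T/2$, and $k=L-o(L)$ from time $\tau_0+T_{\rm inc}+\varepsilon T/2$ on. Equation (9) completes the proof. ∎

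### E.2 Proof of Theorem 2

**Part (a).** While $k\le xK$, we have $\hat w=1+o(1)$. Lemma 4(a) and Proposition 3(b) then give $k-\Lambda\le N\le k$. By Theorem 1,
$$\tau_*=\tau_0+T_{\rm inc}+o_P(T).\tag{14}$$
Combine this with (13) on a finite grid of values of $x$. Both $\tau_*-t$ and $e^{-N(t)/K}$ are monotone in $t$, which gives uniformity.

**Part (b).** Here $T=O(T_{\rm nuc})$. By (14), up to probability $o(1)$, the event in question implies
$$\tau_0-\tau_A\in[(x-\varepsilon)T_{\rm nuc},\ (y+\varepsilon)T_{\rm nuc}],$$
for any fixed $\varepsilon\in(0,x)$. Since $\mathbb P(\tau_0>\Lambda T)\to0$, we may assume $\tau_A\le\Lambda T$.

Put $\tau'=\tau_A+2h$, and note that $h=o(T_{\rm nuc})$. By (G1) and the strong Markov property of $X$, w.h.p. no entry is hot at time $\tau'$. On this event and $\{\tau_0>\tau'\}$, Proposition 3(b) gives $|z_a|\le2\Lambda^{3/4}$ for every row.

So the comparison that proved (12) can be restarted at $\tau'$, conditionally on the past. The probability is at most $e^{-x+\varepsilon}-e^{-y-\varepsilon}+o(1)$, and no error term depends on the alarm. Let $\varepsilon\to0$. Equality for $\tau_A=0$ follows from (12) and (14).

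**Part (c).** For $\alpha<1/2$, the event $\{\tau_*>t\}$ has probability $e^{-x}+o(1)$. It differs from $\{\tau_0>t-h\}$ by probability $o(1)$, so we may condition on the latter.

W.h.p. no entry is hot at any time in $[t-h,t]$. Then no row condenses in this interval, and $w=O(1)$. By (1), the forces are $\tilde O(n/L)$ on correct logits and $\tilde O(n/L^2)$ on wrong ones. Hence, on $[t-1,t]$,
$$\|D\|_F+\|\dot D\|_F\le\delta,$$
for a deterministic $\delta=\tilde O(n/\sqrt L)=o(1)$.

Define $Y_s=X_s+(s-t+1)^+D_s$ for $s\le t$. Then $Y_t=Z_t$. The process $Y$ solves the equation of $X$ with an extra adapted drift supported on $[t-1,t]$. Set that drift to zero whenever its norm exceeds $C\delta$. This changes $Y$ only on an event of probability $o(1)$.

Girsanov's theorem and Pinsker's inequality now apply, conditionally on the history up to $t-h$. They show that the modified $Y_t$ is within $O(\delta)$ of $X_t$ in total variation. Under this conditioning, $X$ runs for time $h$ from a point satisfying (G1). Its law at time $t$ is therefore within $o(1)$ of the prior. ∎

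## F Extension to a Full Readout Matrix

Let the readout be an arbitrary linear map $W=wI+W_0$ on the $(V-1)$-dimensional space of centered tokens, with $\operatorname{tr}W_0=0$. Use the norm $|W|^2=\operatorname{tr}(W^\top W)/(V-1)$ for both the prior and the dynamics.

The loss gains the term $|W_0|^2Q/L$, where $Q=\sum_{a,b}A_{ab}^2\ge1$. The equation for $w$ is unchanged, and
$$dW_0=-(nQ+1/g_O)\,W_0\,dt+\sqrt2\,dB .$$
Apply Lemma 1 to $\log(\Lambda^4+n\underline Q|W_0|^2)$, for dyadic values of $\underline Q$. W.h.p., $|W_0|\le\Lambda$ at all times up to $T^\dagger$, and for $t\ge1$,
$$n|W_0(t)|^2\le C\Lambda^4\big/\min_{[t-1,t]}Q .$$
The extra loss is therefore $o(1)$.

The extra force on $Z_{ab}$ is $-n|W_0|^2A_{ab}(A_{ab}-\|A_{a\cdot}\|^2)$. We check each place where it enters.

- On $[0,1]$, and in the proof of Theorem 2(c), it is $\tilde O(n/L^2)$.
- On a wrong logit it is $O(\Lambda^4\rho_{ab})$. On a correct logit it is $O(\Lambda^4p_as_a)$. Both are absorbed in Steps 1, 2, 3 and 5 of Proposition 3.
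- In Proposition 3(c) it adds $O(n|W_0|^2p_a^2)+o(1)$, which is always $O(\Lambda^4)$. By (B2), $Q\ge k\Lambda^{-8}/\hat w^2$ and $p_a\le\Lambda/\hat w$, so the addition is $o(1)$ once $k\ge\Lambda^{15}$.
- For $k<\Lambda^{15}$, Proposition 3(c) is needed only in Lemma 4(a) and Lemma 5. The drifts there have a margin of at least $cn\Lambda^{-8}$.

Theorems 1 and 2 therefore hold with the full readout matrix, with the same constants.
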